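# Markov Decision Processes with Noisy Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning (RL) in which each episode takes place in one of $d$ unknown MDPs, and the agent is never told which one. It sees an $m$-dimensional context that sets the probabilities of the $d$ alternatives through an unknown linear map. Without a context, learning takes exponentially many episodes. The existing polynomial guarantee based on side information needs a map of full rank, and hence $m\ge d$.

We determine how much side information is needed. For a random map, polynomial PAC learning is possible exactly when $m=\Omega(d)$, even if the MDPs are chosen after the map. The upper bound holds for all maps with a null space property of order $\Omega(d)$. The lower bound holds for all maps under which no MDP is extremely rare, and it rests on Tverberg's theorem. We also show that if the map is only known to have $d-k$ large singular values, the sample complexity is a polynomial of degree $\Theta(k+1)$.

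## 1 Introduction

Suppose that patients with the same diagnosis fall into $d$ subtypes, and that each subtype responds to treatment according to its own Markov Decision Process (MDP). The subtype is never observed. Before its first decision, the clinic sees some measurements that make certain subtypes more likely than others. A good policy starts from these odds and revises them as the patient responds. The clinic has to learn such a policy from one short episode per patient, with no model of either the subtypes or the measurements. Tutoring and recommendation systems face the same problem.

Modi et al. (2018) gave PAC guarantees for the case where the side information, or *context*, determines the MDP. They contrasted this with latent contexts, and proposed noisy mappings from context to environment as a direction for further work. Two extremes of that problem are now understood. Without side information, the sample complexity is exponential in $d$ (Kwon et al., 2021, 2024b). It is polynomial if the side information has full rank, meaning that different populations of subtypes always produce different distributions of measurements (Kwon et al., 2024a). Full rank takes at least $d$ dimensions. To our knowledge, even at rank $d-1$ nothing better than the exponential bound was available.

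This paper treats the range between the extremes. Section 3 presents the Restart-MLE algorithm and shows that each missing dimension costs one polynomial factor. The lower bound in Section 3.1 shows that this cost is unavoidable in the worst case. It also shows that *no* side information of dimension $o(d)$ permits polynomial learning. Section 4 contains our main result: for a large class of maps, including random ones, any constant fraction of $d$ dimensions is enough. Such side information can leave 99% of the directions in the space of populations invisible. We make no separation, reachability or identifiability assumption on the MDPs. Our results concern sample complexity, not running time.

## 2 Noisy Contextual Markov Decision Process

### 2.1 Problem setup and notation

There are $S$ states and $A$ actions. Episodes start at a fixed state $s_0$ and last $H$ steps. Entering state $s$ yields a known reward $R(s)\in[0,1]$. Unknown rewards with finitely many values can be recorded in the state, and a random initial state can be generated by one extra step.

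**Definition 2.1 (Noisy CMDP).** A model $\theta=(W,p_1,\dots,p_d)$ consists of a row-stochastic matrix $W\in\mathbb R^{m\times d}$ and $d$ transition kernels. Given a context $c$ in the simplex $\Delta_{m-1}$, a hidden *type* $i$ is drawn from $c^\top W$, and the whole episode follows $p_i$.

The rows $W_j$ describe $m$ populations, and the context mixes them. If $W=I$ and the type were redrawn at every step, we would have the linear model of Modi et al. (2018). The case $m=1$ is a latent MDP.

**Definition 2.2 (Signatures).** Let $w_i=\sum_jW_{ji}$, which we assume is positive. The *signature matrix* has entries $\Phi_{ji}=W_{ji}/w_i$. Its $i$-th column, a probability vector, is the signature of type $i$.

The agent does not know $\theta$. For $t=1,2,\dots$:

1. An adversary, who sees the past, picks a distribution on contexts with $\mathbb E[cc^\top]\succeq\lambda I$.
2. The agent observes a context $c_t$ drawn from it and chooses a policy $\pi_t$.
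3. A type is drawn from $c_t^\top W$, and the agent plays one episode with $\pi_t$.

Some variation in the contexts is necessary, since a constant context gives back a latent MDP. Policies may depend on the history of the episode. The value is $V^\pi_c=\mathbb E[\frac1H\sum_{h=1}^HR(s_h)]$, and episode $t$ is a *mistake* if $V^{\pi_t}_{c_t}<\max_\pi V^\pi_{c_t}-\epsilon$. We take $\epsilon,\delta,\alpha,\lambda\in(0,1]$, where $\delta$ is the failure probability and $\alpha$ is a conditioning parameter introduced below. Bounds are stated in terms of
$$N=mdSAH\log_2\frac{4}{\lambda\alpha\epsilon\delta}.$$

Vectors are multiplied and divided coordinatewise, and $\mathbf 1_i$ is the $i$-th basis vector. A *node* is a pair $(h,s)$ with $0\le h\le H$, and the root is $(0,s_0)$. An *edge* $z=(x,a,x')$ joins nodes of consecutive layers by an action. For a path $\tau$, the vector $\ell(\tau)\in[0,1]^d$ lists the product of the transition probabilities along $\tau$ under each type. We write $P_{\theta,j}(\tau)=\langle W_j,\ell(\tau)\rangle$.

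We identify a deterministic policy $\pi$ started at a node with the set of paths, of all lengths, that agree with it. Its *continuation* after a path $\sigma$ is $\pi|\sigma=\{\tau:\sigma\tau\in\pi\}$. For a function $F$ on paths and a set $T$ of paths, $\|F\|_T=\sum_{\tau\in T}|F(\tau)|$.

## 3 Restart-MLE

We first measure side information by the number of directions that it misses.

**Definition 3.1 (Corank).** A model has *corank $(k,\alpha)$* if at least $d-k$ singular values of $\Phi$ are at least $\alpha$.

Call a model *admissible* if it satisfies the assumption in force. The agent knows $d$, $\lambda$ and the parameters of that assumption.

The algorithm keeps a pool $\Pi_v$ of policies at each node $v$. It explores with a policy $\rho$ that *restarts* at its first node, and again after each step with probability $1/(2H)$. On a restart at $v$, it draws a uniform member of $\Pi_v$ and follows it until the next restart. In this way $\rho$ combines pieces of stored policies and can detect correlations between distant parts of an episode. The algorithm uses a finite net $\Theta$ of admissible models and parameters $K,n,\iota$, all specified in Appendix A.1.

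**Algorithm 1: Restart-MLE**

1. Initialize each $\Pi_v$ with the $A$ constant policies.
2. Repeat the following phase at most $K$ times.
   - Run $\rho$ for $n$ episodes. Let $\mathcal B\subseteq\Theta$ contain the models whose log-likelihood on these episodes is within $\iota$ of the largest.
   - Look for $\theta,\theta'\in\mathcal B$, a row $j$ and a deterministic policy $\pi$ with $\|P_{\theta,j}-P_{\theta',j}\|_\pi>\epsilon/4$. If there are none, go to step 3.
   - Draw $\tau\in\pi$ with probability proportional to $|P_{\theta,j}(\tau)-P_{\theta',j}(\tau)|$. For each prefix $\sigma$ of $\tau$, add $\pi|\sigma$ to the pool at the endpoint of $\sigma$.
3. Fix a model in $\mathcal B$. In every later episode, play its optimal policy for $c_t$.

**Theorem 3.2 (PAC bound under corank $k$).** For models of corank $(k,\alpha)$, with probability at least $1-\delta$, Restart-MLE makes at most
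$$\frac{N^{\mathcal O(k+1)}}{\lambda\,\alpha^2\epsilon^2}$$
mistakes. The constant in the exponent is absolute.

*Proof sketch.* The full proof is in Appendix A. A counting argument shows that only polynomially many added policies can reveal new linear information about the true types. It therefore suffices to show that a model which fits the data under $\rho$ is accurate under policies that reveal nothing new.

We prove this for a nonnegative combination of $\nu$ of the model's types, with the error growing by a factor $N^{\mathcal O(\nu)}$. The proof uses restarts to cancel one type at a time. Under corank $k$, each row of $W$ is a convex combination of nonnegative vectors with at most $k+1$ nonzero entries. Each of these is a bounded linear combination of rows, so its fit can be checked from the data. Hence $\nu=k+1$ suffices. ∎

The cases $k=0$ and $k=d-1$ correspond to the two known extremes. Every constant $k$ gives a polynomial bound.

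### 3.1 Lower Bound

Side information fails when several groups of types can imitate each other. The next theorem holds even if the agent knows $W$. Let $w_{\min}=\min_iw_i$.

**Theorem 3.3 (Lower bound for noisy CMDPs).** Fix $W$. Suppose there are disjoint groups of types $J_0,\dots,J_k$ such that the convex hulls of their signatures have a common point. Let $S=k+4$, $H=k+2$, $\lambda=1/(4m)$ and $\epsilon\le w_{\min}/(4mH)$. For every algorithm there are kernels and a context distribution under which it makes at least $\lfloor A^k/6\rfloor$ mistakes with probability at least $1/2$. Such groups exist:

(i) for **every** $W$, with $k=\lfloor(d-1)/m\rfloor$;

(ii) for every $k<d$, for some $W$ with $m=d-k$, corank $(k,1)$ and $w_{\min}=1/(k+1)$.

*Proof.* We adapt the combination lock of Kwon et al. (2021), with groups in the role of single types. Write the common point as $\phi=\sum_{i\in J_t}b_i\Phi_{\cdot i}$, a convex combination for each $t$.

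The states are $s_0$, a chain $1,\dots,k+1$, a sink, and a goal with reward one. All other rewards are zero. From $s_0$, a type $i$ that belongs to a group enters the chain with probability $b_iw_{\min}/w_i$. Everything else goes to the sink. Under context $c$, every group therefore enters with the same total probability $w_{\min}\langle c,\phi\rangle$.

Fix a key $(a_1,\dots,a_k)$. At chain state $t\le k$, action $a_t$ sends group $J_t$ to the sink. Any other action sends $J_0\cup\dots\cup J_{t-1}$ to the sink. The remaining types advance. From state $k+1$, group $J_0$ moves to the goal and all others to the sink.

By induction, whatever the actions, the groups arriving at state $t$ are $J_t,\dots,J_k$ and exactly one earlier group. So exactly one group leaves at each chain state. Group $J_0$ reaches the goal only if the whole key is played. Consider the null environment in which the goal is replaced by the sink. Its law does not depend on the key.

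Draw contexts uniformly from the points $\frac12\mathbf 1_j+\frac1{2m}\mathbf 1$. Then $\mathbb E[cc^\top]\succeq I/(4m)$ and $\langle c,\phi\rangle\ge1/(2m)$, so the optimal value is at least $2\epsilon$. A policy amounts to a distribution over action sequences along the chain, and it is a mistake unless it gives the key probability at least $1/2$.

Choose the key uniformly and run $T=\lfloor A^k/6\rfloor$ episodes in the null environment. The key is among the sampled sequences with probability at most $T/A^k$. Some policy gives it probability at least $1/2$ with probability at most $2T/A^k$. The real and null runs can be coupled to agree until the key is sampled. Thus, for some key, all $T$ episodes are mistakes with probability at least $1/2$.

For (i), the signatures lie in an affine space of dimension $m-1$. Tverberg's theorem (1966) states that any $km+1$ points of $\mathbb R^{m-1}$ can be split into $k+1$ groups whose convex hulls meet. For (ii), let the first row of $W$ be uniform on $k+1$ types, and let the other rows be point masses on the remaining types. The first $k+1$ signatures coincide, and the nonzero singular values of $\Phi$ are $\sqrt{k+1},1,\dots,1$. ∎

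Taking $A=d$ in part (ii) shows that the exponent in Theorem 3.2 is optimal up to a constant factor.

## 4 Compressed Side Information

Part (ii) of Theorem 3.3 uses types with identical signatures. Part (i) leaves open whether well-spread signatures can do much better when $m$ is a constant fraction of $d$. We show that they can, under a standard condition from compressed sensing.

**Definition 4.1 (Null space property).** A model has the *$(\gamma,\alpha)$ null space property* if, for all $y\in\mathbb R^d$ and all sets $E$ of at most $\gamma d$ types,
$$\|y_E\|_1\le\tfrac13\|y_{E^c}\|_1+\tfrac1\alpha\|\Phi y\|_1.$$

The condition says that a change in the population can be invisible only if it is spread over many types. For small $\gamma$, the kernel of $\Phi$ may have dimension close to $d$.

**Theorem 4.2 (PAC bound for compressed side information).** For every $\gamma\in(0,1)$ there is a constant $C(\gamma)$ such that, for models with the $(\gamma,\alpha)$ null space property, with probability at least $1-\delta$, Restart-MLE makes at most
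$$\frac1\lambda\Big(\frac{N}{\alpha\epsilon}\Big)^{C(\gamma)}$$
mistakes.

*Proof sketch.* The full proof is in Appendix B. Suppose that a model fits the data but errs under a policy that reveals nothing new about the true types. The error cannot arise in a part of the episode where almost all of the model's types behave alike, because the side information separates out the few exceptions. So the error can be traced past a statistic that varies over many types.

If this statistic is essentially constant on a few large groups, we cancel a whole group. This can happen only a bounded number of times. Otherwise the statistic takes an uncommon value on many types. A Littlewood–Offord argument shows that a type with uncommon values for a bounded number of statistics can be tested on its own, and then removed. Either way we run out of types after a number of steps that depends only on $\gamma$. ∎

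For an example, give each type $m/2$ independent uniform binary attributes, where $m\le d$ is even. For each attribute and each of its two values, let a row of $W$ be uniform on the types with that value. A context that names one row reveals one attribute, which leaves about half of the types possible.

**Corollary 4.3 (Threshold for random side information).** The following hold with probability tending to one over the attributes as $d\to\infty$. If $m\ge\kappa d$ for a constant $\kappa>0$, Restart-MLE has a polynomial mistake bound, simultaneously for all kernels. If $m=o(d)$, no algorithm has a polynomial mistake bound.

*Proof.* With probability tending to one, every row has between $d/4$ and $3d/4$ nonzero entries. Then $2m/(3d)\le w_i\le2m/d$. The second claim follows from Theorem 3.3(i) with $A=d$.

For the first claim, let $\Xi$ be the $\pm1$ matrix of attributes. We use a standard consequence of the restricted isometry property (Foucart and Rauhut, 2013, Theorem 9.2 and the proof of Theorem 6.13, with isometry constant $1/10$). There is $\gamma=\gamma(\kappa)>0$ such that, with probability tending to one,
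$$\|x_E\|_1\le\tfrac19\|x_{E^c}\|_1+2\|\Xi x\|_2\qquad\text{for all }x\text{ and }|E|\le\gamma d.$$
Put $x=y/w$. Then $\|\Xi x\|_2\le d\|Wx\|_1=d\|\Phi y\|_1$. Multiplying by $\max_iw_i$ gives the $(\gamma,1/(4d))$ null space property, and Theorem 4.2 applies. ∎

## 5 Related work

**RL with observed contexts.** When the context determines the MDP, polynomial guarantees are known for linear and generalized linear mappings (Abbasi-Yadkori and Neu, 2014; Modi et al., 2018; Modi and Tewari, 2020; Deng et al., 2024). In those models the process is Markov given the context. In ours it is not, and the optimal policy has to infer the type during the episode.

**RL with latent contexts.** Brunskill and Li (2013) and Hallak et al. (2015) identify the hidden MDP from long interactions, and Chen et al. (2024) study separation conditions. Without such assumptions, Kwon et al. (2021) prove an exponential lower bound, and Kwon et al. (2024b) prove an upper bound with exponent $\mathcal O(d)$.

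We borrow three ideas from this line of work: the lock, exploration by concatenating policies on which plausible models disagree, and the cancellation of one mixture component at a time (Kwon et al., 2021, 2023, 2024b). Our Lemma A.4 differs in that its exponent counts only the components of one nonnegative mixture. The function to which it is compared may be a signed mixture of any number of types. This is what lets us handle an unknown $W$.

**Revealing observations.** The closest work is Kwon et al. (2024a). They obtain polynomial guarantees when an initial signal distinguishes every two distributions over types, and they determine the optimal regret exponent in that setting. Their condition follows the weakly revealing POMDPs of Liu et al. (2022), whose likelihood confidence sets we also use. Theorems 3.2 and 4.2 remove the requirement of full rank.

**Overcomplete models.** Tensor methods can recover more components than there are dimensions when all factors are randomly perturbed (Bhaskara et al., 2014). Here only the signatures need to be well behaved. The kernels are adversarial, may depend on the signatures, and need not be identifiable.

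## 6 Conclusion

We have quantified how much noisy side information makes a population of $d$ hidden MDPs learnable. If only its rank is controlled, all but a constant number of dimensions must be present. If it is random, a constant fraction is enough. No design achieves polynomial learning with a vanishing fraction.

Two questions remain. Our proof gives no explicit value for $C(\gamma)$, and it would be interesting to know whether random signatures attain the exponent $d/m$ of the lower bound. Also, planning in latent MDPs is PSPACE-hard (Steimle et al., 2021), and we do not know which kinds of side information help with computation.

## Appendix A. Proofs from Section 3

### A.1 Analysis of the algorithm

Let $D=2^{\lceil C_0N^2\rceil}$ for a large constant $C_0$. The net $\Theta$ pairs all kernels whose entries are multiples of $1/D$ with an entrywise $1/D$-net of the admissible matrices $W$. Thus $\log|\Theta|=\mathcal O((md+dS^2A)\log D)$. Let $t_0$ be the largest integer $t$ with $2^t\le(2tD^H+1)^d$. Given a tolerance $\eta$, set
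$$K=\lceil4(H+1)^2S^2t_0+8\ln(4/\delta)\rceil,\qquad L=2(H+A+K),$$
$$\iota=\ln\frac{4K|\Theta|}{\delta},\qquad n=\Big\lceil\frac{12(H+1)^2\iota}{\lambda\eta^2}\Big\rceil.$$
The numbers $K,L,\iota$ are polynomial in $C_0N$. Both of our upper bounds use a tolerance with $\log(1/\eta)=\mathcal O(N\log(C_0N))$. We can therefore fix $C_0$, depending at most on $\gamma$, so that $nK(d+HS)/D\le\epsilon\delta/4$.

For a path $\tau$ from $v$, let $\rho(\tau)$ be the probability that the exploration policy, started at $v$ and shown the states of $\tau$, chooses the actions of $\tau$. Each pool has at most $A+K$ members, so for all edges $z$ and paths $\sigma\tau$,
$$\rho(z)\ge\frac1L,\qquad\rho(\sigma\tau)\ge\frac{\rho(\sigma)\rho(\tau)}L,\qquad\rho(\tau)\ge\frac{|\{\pi\in\Pi_v:\tau\in\pi\}|}{L}.\tag{1}$$
These follow by considering a constant policy, a restart at the junction, and a run without further restarts, respectively. Write $\|F\|_\rho=\sum_\tau\rho(\tau)|F(\tau)|$, summed over paths of all lengths from the node in question. An extra subscript $x$ restricts a sum to paths that end at $x$.

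Fix a *reference model* $\theta^*$ with likelihood vectors $\ell^*$, and let $G_g(\tau)=\langle g,\ell^*(\tau)\rangle$ for $g\in\mathbb R^d$.

**Definition A.1.** A *tree* is a prefix-closed subset of a deterministic policy. A tree $T$ is *dominated* if $\|G_g\|_{T,x}\le L\|G_g\|_{\rho,x}$ for all $g$ and $x$. It is *covered* if $T|\sigma$ is dominated for every $\sigma\in T$.

Continuations and prefix-closed subsets of covered trees are covered. Call $\eta$ *sufficient* if, for every admissible $\theta$, every reference model and all pools,
$$\max_j\|P_{\theta,j}-P_{\theta^*,j}\|_\rho\le\eta\quad\Longrightarrow\quad\max_j\|P_{\theta,j}-P_{\theta^*,j}\|_T\le\frac\epsilon{16}\ \text{ for all covered }T.\tag{2}$$

**Lemma A.2.** If $\eta$ is sufficient, then with probability at least $1-\delta$ Restart-MLE makes at most $nK=N^{\mathcal O(1)}/(\lambda\eta^2)$ mistakes.

*Proof.* Let $\theta^*\in\Theta$ be the true model rounded to the net. Their episode laws differ by at most $(d+HS)/D$ in total variation. At a cost of $\delta/4$ in probability, we may therefore assume that $\theta^*$ generates all exploration episodes.

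*Confidence sets.* Fix a phase and a model $\theta$. By Markov's inequality, its likelihood ratio against $\theta^*$ exceeds $e^\iota$ with probability at most $e^{-\iota}$.

Suppose $\|P_{\theta,j}-P_{\theta^*,j}\|_\rho>\eta$. Then the two laws of a full episode from row $j$ have $\ell_1$ distance greater than $\eta'=\eta/(H+1)$. Take the $\pm1$ test that attains this distance, and let $y_{j'}$ be the difference of its two expectations under row $j'$. Under context $c$ the $\ell_1$ distance is at least $|\langle c,y\rangle|$, and $\mathbb E\langle c,y\rangle^2\ge\lambda\eta'^2$.

Since $\sum\sqrt{PP'}\le1-\|P-P'\|_1^2/8$, the square root of the likelihood ratio has expectation at most $e^{-n\lambda\eta'^2/8}\le e^{-3\iota/2}$. So $\theta\in\mathcal B$ with probability at most $e^{-\iota}$. By a union bound, with probability at least $1-\delta/2$, in every phase $\theta^*\in\mathcal B$ and every member of $\mathcal B$ satisfies the premise of (2). Call such a phase *valid*.

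*Progress.* Consider a valid phase that finds $\theta,\theta',j,\pi$. Let $T$ consist of the paths of $\pi$ all of whose prefixes $\sigma$ have $\pi|\sigma$ dominated. This tree is covered, so $\|P_{\theta,j}-P_{\theta',j}\|_T\le\epsilon/8$. The sampled path therefore lies outside $T$ with probability at least $1/2$. In that case the phase adds a policy that is not dominated.

*Counting.* Fix nodes $v,x$. Suppose that $\pi_1,\dots,\pi_t$ are added to $\Pi_v$, and that $\pi_j$ violates domination at $x$ with the vector $g_j$ when it is added. Put
$$b_j=\sum_{\tau\in\pi_j\text{ ending at }x}\operatorname{sign}(G_{g_j}(\tau))\,\ell^*(\tau)\ \in\ [-1,1]^d\cap D^{-H}\mathbb Z^d.$$
By the last inequality in (1), $\langle g_j,b_j\rangle>\sum_{j'<j}|\langle g_j,b_{j'}\rangle|$. Hence the $2^t$ subset sums of the $b_j$ are distinct, which forces $t\le t_0$.

So fewer than $K/4$ phases add a policy that is not dominated. By Azuma's inequality, the probability of $K$ valid phases that all find a disagreement is at most $e^{-K/8}\le\delta/4$.

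When a valid phase finds no disagreement, the chosen model predicts the values of $\theta^*$ within $\epsilon/4$ for all contexts and policies. It predicts the true values within $\epsilon/2$, so there are no further mistakes. ∎

### A.2 Extrapolation from the exploration policy

Fix a model $\theta$, a reference model and the pools. Let $F_u(\tau)=\langle u,\ell(\tau)\rangle$. At each node $v$, define two seminorms on $\mathbb R^d$:
$$\operatorname{fit}_v(u)=\min_g\|F_u-G_g\|_\rho,\qquad\operatorname{err}_v(u)=\min_g\Big(\|F_u-G_g\|_\rho+\max_T\|F_u-G_g\|_T\Big).$$
Here $T$ ranges over covered trees at $v$. Taking $g=0$ shows that $\operatorname{fit}_v(u)\le\operatorname{err}_v(u)\le4H\|u\|_1$. Let $g_0$ attain $\operatorname{err}_v(u)$. Applying domination to $G_{g_0-g}$ and to $G_{g_0}$ gives, for all $g$, $x$ and covered $T$,
$$\|F_u-G_g\|_T\le L\big(\operatorname{err}_v(u)+\|F_u-G_g\|_\rho\big),\tag{3}$$
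$$\|F_u\|_{T,x}\le L\big(\operatorname{err}_v(u)+\|F_u\|_{\rho,x}\big).\tag{4}$$

A *probe* from $v$ to $x$ is a vector $b=\sum_{\tau:v\to x}\psi(\tau)\rho(\tau)\ell(\tau)$ with $|\psi|\le1$. Let $b^*$ be the same sum with $\ell^*$ in place of $\ell$. The middle inequality of (1) gives
$$\|F_{ub}-G_{gb^*}\|_\rho\le L\|F_u-G_g\|_\rho,\qquad\text{so}\qquad\operatorname{fit}_x(ub)\le L\operatorname{fit}_v(u).\tag{5}$$
It also shows that the product of probes along consecutive segments is $L$ times a probe.

With $v$ fixed, let $q_x$ be the probe with $\psi=1$. It lists each type's probability of reaching $x$. Thus $q_v=\mathbf 1$, and every probe to $x$ satisfies $|b|\le q_x$. We consider only edges that lie on paths from $v$. For such an edge $z=(x,a,x')$, (1) gives $0\le q_x\ell(z)\le L^2q_{x'}$. It also shows that $q_x\ell(z)-\beta q_{x'}$ is $L^2$ times a probe whenever $\beta\in[0,L^2]$.

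For a compact set $\mathcal F\subset\mathbb R^d$ of multipliers, put
$$\operatorname{Fit}_v(u)=\max_{f\in\mathcal F}\operatorname{fit}_v(fu),\qquad\operatorname{Err}_v(u)=\max_{f\in\mathcal F}\operatorname{err}_v(fu).$$
Let $Z=HS^2A$, the number of edges, and let $Q_0=10L^5Z$. The next lemma is the basis of both upper bounds.

**Lemma A.3 (Propagation).** Fix $v$, $u\in\mathbb R^d$ and $\xi>0$. Declare some nodes in layers after $v$ to be *inner*, and call an edge inner if it ends at an inner node. For each edge $z=(x,a,x')$ choose $\beta_z\in[0,L^2]$, with $\beta_z=0$ unless $z$ is inner, and set
$$y_z=u\,(q_x\ell(z)-\beta_zq_{x'}).$$
Write $\operatorname{Err}(y_z)$ for $\operatorname{Err}_{x'}(y_z)$. Assume:

(a) $\operatorname{Fit}_v(u)\le\xi$, and $\operatorname{Err}(y_z)\le\xi$ for every inner edge $z$.

(b) Each inner node $x$ has a multiplier $f_x\in\mathcal F$ with $f_xu\ge0$ and $\mu_x:=\langle f_xu,q_x\rangle\ge Q_0\xi$.

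(c) For each inner node $x$, inner edge $z$ and covered tree at the end of $z$, the sum of $F_{f_xy_z}$ over the paths of the tree that end at $x$ is at least $-\xi$.

Then $\operatorname{Err}_v(u)\le Q_0\big(\xi+\max_z\operatorname{Err}(y_z)\big)$.

*Proof.* Let $\beta(\tau)$ be the product of the $\beta_z$ along $\tau$. By induction on length, a path $\tau$ from $v$ to $x$ satisfies
$$u\,\ell(\tau)=\beta(\tau)\,uq_x+\sum_{\tau=\sigma z\tau'}\beta(\sigma)\,y_z\,\ell(\tau').\tag{6}$$

Given $f\in\mathcal F$, choose $g$ so that $\Delta=F_{fu}-G_g$ has $\|\Delta\|_\rho\le\xi$. Put $g_z=g\,(q_x^*\ell^*(z)-\beta_zq^*_{x'})$ and $\Delta_z=F_{fy_z}-G_{g_z}$. Let $\delta_x=\sum_{\tau:v\to x}\rho(\tau)\Delta(\tau)$, so that $\sum_x|\delta_x|\le\xi$. Identity (6) also holds in the reference model, and subtracting the two gives
$$\Delta(\tau)=\beta(\tau)\delta_x+\sum_{\tau=\sigma z\tau'}\beta(\sigma)\Delta_z(\tau').\tag{7}$$
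By (5) and (3), every covered tree $T$ at the end of $z$ satisfies
$$\|\Delta_z\|_T\le L\operatorname{Err}(y_z)+L^4\xi.\tag{8}$$
For an inner edge this is at most $2L^4\xi$.

Fix a covered tree $T$ at $v$. Let $B_x$ be the sum of $\beta(\tau)$ over its paths that end at $x$. We show by induction on the layer that $B_x\le3L$. We have $B_v\le1$, and $B_x=0$ at later nodes that are not inner.

Let $x$ be inner and take $f=f_x$. Let $T'\subseteq T$ be the covered tree of paths that use only inner edges. These are the only paths that contribute to $B_x$. From (6), (c) and the induction hypothesis,
$$\|F_{fu}\|_{T',x}\ge B_x\mu_x-3LZ\xi.$$
From (7) and (8),
$$\|\Delta\|_{T',x}\le B_x\xi+6L^5Z\xi.$$
Since $fu\ge0$, we have $\|F_{fu}\|_{\rho,x}=\mu_x$. Domination then gives $\|G_g\|_{T',x}\le L(\mu_x+\xi)$. Combining the three bounds,
$$B_x(\mu_x-\xi)\le L\mu_x+Q_0\xi\le(L+1)\mu_x.$$
As $\mu_x\ge10\xi$, this yields $B_x\le3L$.

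Finally, take any $f\in\mathcal F$ and sum (7) over $T$. Using (8),
$$\|\Delta\|_T\le3L\xi+3LZ\big(L\max_z\operatorname{Err}(y_z)+L^4\xi\big).$$
Adding $\|\Delta\|_\rho\le\xi$ proves the lemma. ∎

**Lemma A.4 (Sparse mixtures).** Let $Q=5HL^5Q_0^2$. If $u\ge0$ has at most $\nu$ nonzero entries, then $\operatorname{err}_v(u)\le Q^\nu\operatorname{fit}_v(u)$ at every node $v$.

*Proof.* We use induction on $\nu$, the case $\nu=0$ being trivial. Take $\mathcal F=\{\mathbf 1\}$ and any $\xi>L^3Q^{\nu-1}\operatorname{fit}_v(u)$. Declare $x$ inner when $\langle u,q_x\rangle\ge Q_0\xi$.

For an inner edge, let $\beta_z$ be the largest number that keeps $y_z\ge0$. Then $\beta_z\in[0,L^2]$, and $y_z$ has at most $\nu-1$ nonzero entries. By (5) and induction, $\operatorname{err}(y_z)\le\xi$. This proves (a), and (b) and (c) hold by nonnegativity.

For any other edge, $\|y_z\|_1\le L^2Q_0\xi$, so $\operatorname{err}(y_z)\le4HL^2Q_0\xi$. Lemma A.3 gives $\operatorname{err}_v(u)\le5HL^2Q_0^2\xi$. Now let $\xi$ decrease to its lower limit. ∎

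### A.3 Proof of Theorem 3.2

Assume the premise of (2), and work at the root. Let $\Phi_j$ be row $j$ of the signature matrix of $\theta$, so that $W_j=\Phi_jw$. Then $\operatorname{fit}((\Phi^\top y)w)\le\|y\|_1\eta$ for every $y\in\mathbb R^m$.

Let $V$ be the span of the top $d-k$ right singular vectors of $\Phi$. The row $\Phi_j$ lies in the polytope
$$\{f\ge0:\ f-\Phi_j\in V,\ \langle\mathbf 1,f\rangle=\langle\mathbf 1,\Phi_j\rangle\}.$$
This polytope is cut from the nonnegative orthant by $k+1$ equations, so each vertex $f$ has at most $k+1$ nonzero entries. Also $\|f-\Phi_j\|_2\le2d$, so $f-\Phi_j=\Phi^\top y$ for some $y$ with $\|y\|_1\le2d\sqrt m/\alpha$. Lemma A.4 gives
$$\operatorname{err}(fw)\le Q^{k+1}\cdot3d\sqrt m\,\eta/\alpha.$$
By convexity the same bound holds for $\operatorname{err}(W_j)$. By (3), a tolerance $\eta=\alpha\epsilon/N^{\mathcal O(k+1)}$ is sufficient. Lemma A.2 completes the proof. ∎

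## Append B. Proof of Theorem 4.2

### B.1 Preliminaries

Let $M=mdSAHL/(\alpha\epsilon)\ge2$. By Lemma A.2, it is enough to find $C$, depending only on $\gamma$, such that $\eta=M^{-C}$ is always sufficient.

Suppose there is no such $C$. For each $C=1,2,\dots$ choose a counterexample to (2). From now on every object is a sequence indexed by $C$, except for constants defined from $\gamma$. We call a nonnegative sequence

- *moderate* if it is eventually at most $M^a$ for some fixed $a$;
- *significant* if it is eventually at least $M^{-a}$ for some fixed $a$;
- *negligible* if it is eventually at most $M^{-a}$ for every fixed $a$.

For vectors these words refer to the $\ell_1$ norm. Every sequence has a subsequence that is significant or negligible. We pass to subsequences freely, and we will need to do so only finitely often. The symbol $\lesssim$ hides a moderate factor that is uniform over nodes, edges, types and probes.

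Take $\mathcal F=\{\Phi^\top y:\|y\|_\infty\le2/\alpha\}$. It contains the rows of $\Phi$, and its members have entries of size at most $2/\alpha$. At the root, $\operatorname{Fit}(w)$ is negligible by the premise of (2), while $\operatorname{Err}(w)$ is significant by (3). We will derive a contradiction.

We use two consequences of the null space property.

**Interpolation.** If $|E|\le\gamma d$ and $g\in[-1,1]^E$, there is $y$ with $\|y\|_\infty\le1/\alpha$ such that $\Phi^\top y$ equals $g$ on $E$ and lies in $[-\frac13,\frac13]$ elsewhere. Indeed, the functional $x\mapsto\langle g,x_E\rangle$ is bounded by the sum of the two seminorms on the right side of Definition 4.1. By Hahn–Banach it is a sum of two functionals, one bounded by each.

**Bulk.** Define the *bulk* of $y\ne0$ as
$$\Big\{i:\ \frac{\|y\|_1}{4d}\le|y_i|\le\frac{\|y\|_1}{\gamma d}\Big\}.$$
If $\|\Phi y\|_1\le\alpha\|y\|_1/3$, the bulk has at least $\gamma d/4$ elements. To see this, note that fewer than $\gamma d$ entries lie above this range, so by Definition 4.1 they carry at most half of the norm. The entries below the range carry at most a quarter. The bulk carries the rest.

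Set $\Lambda=4/\gamma$ and $p=\gamma^2/(1000\Lambda^2)$. Choose an even $k_0$ so large that $\mathbb E\min(1,t^{-1/2})\le\gamma^2/50$ for $t\sim\operatorname{Bin}(k_0/2,p)$. Then set
$$\gamma_1=\frac{\gamma p}{5k_0},\qquad\gamma_2=\frac{\gamma\gamma_1}4,\qquad k_1=k_0(\lfloor1/\gamma_1\rfloor+1).$$

### B.2 Statistics that take uncommon values

A *statistic* is a vector $X\in[\frac13,3]^d$. For a list of statistics, write $X_U=\prod_{j\in U}X_j$. A moderate vector $y$ is *invisible* for the list if $\Phi(yX_U)$ is negligible for every subset $U$ of indices, including the empty set.

**Lemma B.1 (Large groups).** Let $y$ be significant and invisible for $X_1,\dots,X_{k_0}$. Along a subsequence, there are $j$, $\beta\in[\frac13,3]$ and a set of at least $\gamma_1d$ types in $\operatorname{supp}y$ on which $X_j-\beta$ is negligible.

*Proof.* Let $J=\operatorname{supp}y$, which has at least $\gamma d/4$ elements. Let $\omega$ be the least length of a closed interval that, for some $j$, contains $X_j(i)$ for at least $\gamma_1d$ types $i\in J$. It suffices to show that $\omega$ is not significant, so suppose that it is.

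For each $j$ independently, let $\beta_j$ be the value of $X_j$ at a uniform element of $J$. Choose $U\subseteq[k_0]$ uniformly, and put
$$Y=y\prod_{j\in U}(X_j-\beta_j).$$
Since $k_0\gamma_1<\gamma/4$, some type in the bulk of $y$ has $|X_j(i)-\beta_j|\ge\omega/3$ for all $j$. So $Y$ is significant and $\Phi Y$ is negligible, uniformly over outcomes. Hence $Y$ has a bulk of size at least $\gamma d/4$, contained in $J$. For independent uniform $i,i'\in J$, we get
$$\Pr\big[\,Y_iY_{i'}\ne0\text{ and }\Lambda^{-1}\le|Y_i/Y_{i'}|\le\Lambda\,\big]\ge\gamma^2/16.\tag{9}$$

We now bound this probability from above. Say that $\beta_j$ *separates* $i,i'$ if one of $|X_j(i)-\beta_j|$ and $|X_j(i')-\beta_j|$ is more than $\Lambda^2$ times the other. Call the pair *poor for $j$* if this happens with probability less than $p$.

Fix $j$. Let $r_i$ be the least radius such that at least $p|J|$ types of $J$ have values within $r_i$ of $X_j(i)$. It is positive because $p|J|\ge\gamma_1d$. If $|X_j(i)-X_j(i')|>(\Lambda^2+1)r_i$, then all of those values separate $i,i'$. A poor pair therefore satisfies
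$$|X_j(i)-X_j(i')|\le(\Lambda^2+1)\min(r_i,r_{i'}).$$
Cover the interval of radius $(\Lambda^2+1)r_i$ around $X_j(i)$ by at most $5\Lambda^2$ intervals of length $r_i/2$. If one of them contains the value of a type $i'$ with $r_{i'}\ge r_i$, it contains the values of fewer than $p|J|$ types. So the fraction of pairs that are poor for $j$ is at most $10\Lambda^2p=\gamma^2/100$.

By Markov's inequality, except with probability $\gamma^2/50$, the pair $(i,i')$ is poor for at most half of the indices. For such a pair, the number $t$ of separating $\beta_j$ stochastically dominates $\operatorname{Bin}(k_0/2,p)$.

We finish with the argument of Erdős (1945). Condition on everything except which of the $t$ separating indices belong to $U$. Encode each of these choices by a bit, oriented so that changing $0$ to $1$ multiplies $|Y_i/Y_{i'}|$ by more than $\Lambda^2$. If a factor vanishes at $i$ or $i'$, orient its bit arbitrarily, since the event in (9) determines that bit. The outcomes in this event form an antichain, so by Sperner's theorem they have probability at most $\min(1,t^{-1/2})$. The probability in (9) is thus at most $\gamma^2/25$, a contradiction. ∎

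Say that $X$ *isolates* type $i$ in a set $J$ if, for some significant $\omega$, fewer than $\gamma_1d$ types $i'\in J$ have $|X(i')-X(i)|<\omega$.

**Lemma B.2 (Isolated types).** Let $y$ be invisible for $X_1,\dots,X_{k_1}$, and suppose each $X_j$ isolates $i$ in $\operatorname{supp}y$. Then $|y_i|$ is negligible.

*Proof.* Otherwise, pass to a subsequence on which $|y_i|$ is significant. Apply Lemma B.1 to the first $k_0$ statistics, obtaining $j$, $\beta$ and a set $I$. By isolation, $|X_j(i)-\beta|$ is significant.

Replace $y$ by $y(X_j-\beta)$, and set its negligible entries on $I$ to zero. The new vector is invisible for the remaining statistics, and its $i$-th entry is still significant. Its support has lost at least $\gamma_1d$ types. We have enough statistics to do this more than $1/\gamma_1$ times, which is impossible. ∎

### B.3 Tracing an error to a later node

**Lemma B.3 (Nearly sparse vectors).** If $|E|\le\gamma d$, then $\operatorname{Err}_v(y)\lesssim\operatorname{Fit}_v(y)+\|y_{E^c}\|_1$.

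*Proof.* For $i\in E$, interpolation gives $f\in\mathcal F$ that agrees with $\mathbf 1_i$ on $E$. Hence $\operatorname{fit}_v(y_i\mathbf 1_i)\lesssim\operatorname{Fit}_v(y)+\|y_{E^c}\|_1$. Lemma A.4 with $\nu=1$ gives the same bound for $\operatorname{err}_v(y_i\mathbf 1_i)$. Sum over $i\in E$, and use $\operatorname{Err}_v(y_{E^c})\lesssim\|y_{E^c}\|_1$. ∎

Let $\operatorname{tail}(y)$ be the $(\lfloor\gamma_2d\rfloor+1)$-th largest of the numbers $|y_i|$, and put
$$\operatorname{spread}(u,X)=\min_{\beta\in\mathbb R}\operatorname{tail}\big(u(X-\beta)\big).$$
This is small when $X$ is nearly constant on $u$, apart from $\gamma_2d$ exceptional types.

**Lemma B.4 (Descent).** Let $u$ have at most $\gamma d/4$ negative entries. Suppose that $\operatorname{Fit}_v(u)$ is negligible and $\operatorname{Err}_v(u)$ is significant. Along a subsequence, there are a node $x$, a vector $b\ge0$ and a statistic $X$ such that $b$ and $bX$ are probes from $v$ to $x$, and both $\operatorname{Err}_x(ub)$ and $\operatorname{spread}(ub,X)$ are significant.

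*Proof.* *Step 1: one statistic for each node.* Given $t$ seminorms on a compact, symmetric, convex set, some point attains at least a $1/(2t^2)$ fraction of the maximum of each. To see this, average the $t$ maximizers after multiplying them by independent uniform coefficients in $[-1,1]$. Given the other coefficients, the $j$-th requirement fails on a set of values of the $j$-th coefficient of diameter at most $1/t$. A union bound applies.

For each node $x$ after $v$, apply this fact to the set of probes $b$ from $v$ to $x$. Use the seminorm $\operatorname{Err}_x(ub)$, together with $|b(i)/q_x(i)-b(i')/q_x(i')|$ for all pairs $i,i'\in\operatorname{supp}q_x$. There are at most $d^2$ seminorms. Call the resulting probe $b_x$, and let $X_x=2+b_x/q_x\in[1,3]^d$, with $0/0=0$. Define
$$\operatorname{dev}(x)=\operatorname{spread}(uq_x,X_x),\qquad\operatorname{bad}(x)=\max\{\operatorname{Err}_x(uq_x),\ \operatorname{Err}_x(uq_xX_x)\}.$$

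Suppose that $\max_x\min\{\operatorname{dev}(x),\operatorname{bad}(x)\}$ is significant. Then the lemma holds with $(b,X)=(q_x/3,\,X_x)$ or $(q_xX_x/3,\,1/X_x)$. In the second case the minimizing $\beta$ can be taken in $[\frac13,1]$, so the spread is at least $\operatorname{dev}(x)/9$.

Otherwise there is a negligible $\zeta>0$ such that $\operatorname{Fit}_v(u)\le\zeta$, and every $x$ has $\operatorname{dev}(x)\le\zeta$ or $\operatorname{bad}(x)\le\zeta$. We will show that Lemma A.3 applies with $\xi=\zeta^{1/2}$, and that $\operatorname{Err}(y_z)\lesssim\zeta^{1/3}$ for all edges. Then $\operatorname{Err}_v(u)$ is negligible, contrary to assumption.

*Step 2: inner nodes.* Declare $x$ inner if $\operatorname{dev}(x)\le\zeta$ and $uq_x$ has $\ell_1$ norm at least $\zeta^{1/3}$ outside every set of at most $\gamma d$ types.

For inner $x$, there are a number $\beta$ and a set $E_x$ of at most $\gamma_2d$ types such that $|uq_x(X_x-\beta)|\le\zeta$ outside $E_x$. Let $i_x$ maximize $|uq_x|$ outside $E_x$. Then $|uq_x(X_x-X_x(i_x))|\le2\zeta$ outside $E_x$. By the choice of $b_x$, every probe $b$ to $x$ satisfies
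$$\Big\|\Big(ub-\frac{b(i_x)}{q_x(i_x)}\,uq_x\Big)_{E_x^c}\Big\|_1\lesssim\zeta.\tag{10}$$

*Step 3: edges.* For an inner edge $z=(x,a,x')$, let $\beta_z$ be the entry of $q_x\ell(z)/q_{x'}$ at $i_{x'}$. It lies in $[0,L^2]$. By (10), $y_z$ has norm $\lesssim\zeta$ outside $E_{x'}$. By (5), $\operatorname{Fit}_{x'}(y_z)\lesssim\zeta$. Lemma B.3 gives $\operatorname{Err}(y_z)\lesssim\zeta$, which proves (a).

For any other edge there are two possibilities. If $\operatorname{bad}(x')\le\zeta$, then $\operatorname{Err}(y_z)\lesssim\zeta$ by the choice of $b_{x'}$. If not, $uq_{x'}$ has norm less than $\zeta^{1/3}$ outside some set of at most $\gamma d$ types. Since $|y_z|\le L^2|uq_{x'}|$, Lemma B.3 gives $\operatorname{Err}(y_z)\lesssim\zeta^{1/3}$.

*Step 4: multipliers.* Let $x$ be inner, and let $E$ be the union of $E_x$ with the types where $u$ is negative. Then $|E|\le\gamma d$. Interpolate the constant $1$ on $E$, and subtract the result from $\mathbf 1=\Phi^\top\mathbf 1$. This gives $f_x\in\mathcal F$ that vanishes on $E$ and lies in $[\frac23,\frac43]$ elsewhere. So $f_xu\ge0$ and $\mu_x\ge\frac23\zeta^{1/3}$, which proves (b).

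For (c), let $z$ be an inner edge that ends at a node $x'$ from which $x$ can be reached. There is a probe $b'$ from $x'$ to $x$ with
$$\|F_{f_xy_z}\|_{\rho,x}=\langle f_x,\,y_zb'\rangle.$$
The vector $y_zb'$ equals $L^3u$ times a probe from $v$ to $x$. By (10), outside $E_x$ it equals $\beta\,uq_x$ for some scalar $\beta$, up to an error $\lesssim\zeta$. It also has norm $\lesssim\zeta$ outside $E_{x'}$. But $uq_x$ has norm at least $\zeta^{1/3}$ outside $E_x\cup E_{x'}$, so $|\beta|\lesssim\zeta^{2/3}$.

In our application $u$ is moderate, and we take this as part of the hypothesis. Then $\langle f_x,y_zb'\rangle\lesssim\zeta^{2/3}$. By (4), $\|F_{f_xy_z}\|_{T,x}\lesssim\zeta^{2/3}$ for every covered $T$. This is eventually below $\xi$, which proves (c). ∎

### B.4 Completing the proof

We maintain a node $v$, a moderate vector $u$, and statistics $X_1,\dots,X_t$ with sets $I_1,\dots,I_t$ of *marked* types. They satisfy three conditions.

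1. $\operatorname{Err}_v(u)$ is significant, and $\operatorname{Fit}_v(uX_U)$ is negligible for every $U\subseteq[t]$.
2. $X_j$ isolates each type of $I_j$ in $\operatorname{supp}u$, with a common radius $\omega$.
3. Each type in $\operatorname{supp}u$ has been marked fewer than $k_1$ times.

Start at the root with $u=w$ and $t=0$. As long as $u$ has at most $\gamma d/4$ negative entries, we can take the following step.

Apply Lemma B.4, and put $u'=ub$ and $J=\operatorname{supp}u'$. By (5), both $\operatorname{Fit}_x(u'X_U)$ and $\operatorname{Fit}_x(u'XX_U)$ are negligible. Since the spread is positive, $|J|>\gamma_2d$.

For $i\in J$, let $r_i$ be the least radius around $X(i)$ that contains the values of at least $\gamma_1d$ types of $J$. If $|J|<\gamma_1d$, set $r_i=3$. Let $r$ be the $(\lfloor\gamma_2d\rfloor+1)$-th largest $r_i$. Along a subsequence, one of two cases holds.

**Case 1: $r$ is significant.** Append $X$ to the list, and mark the types with $r_i\ge r$. There are more than $\gamma_2d$ of them, and $X$ isolates each one.

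Among the types of $J$ that now have $k_1$ marks, if there are any, let $i$ maximize $\operatorname{fit}_x(u'_i\mathbf 1_i)$. By Hahn–Banach there is $\varphi\in\mathbb R^d$ with
$$|\langle\varphi,\cdot\rangle|\le\operatorname{fit}_x(\cdot)\qquad\text{and}\qquad\varphi_iu'_i=\operatorname{fit}_x(u'_i\mathbf 1_i).$$
The vector $y=\varphi u'$ is moderate. For any product $X_U$ from the extended list, each entry of $\Phi(yX_U)$ has size
$$|\langle\varphi,\Phi_ju'X_U\rangle|\le\operatorname{Fit}_x(u'X_U).$$
So $y$ is invisible, and Lemma B.2 shows that $y_i=\operatorname{fit}_x(u'_i\mathbf 1_i)$ is negligible.

By Lemma A.4, $\operatorname{err}_x(u'_i\mathbf 1_i)$ is then negligible, uniformly over the types with $k_1$ marks. Set these entries of $u'$ to zero. The result, at node $x$, satisfies conditions 1–3 and has no new negative entries.

**Case 2: $r$ is negligible.** The set $J_0=\{i\in J:r_i\le r\}$ omits at most $\gamma_2d$ types of $J$. Let $\beta^-$ and $\beta^+$ be the least and greatest values of $X$ on $J_0$. Since
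$$\operatorname{spread}(u',X)\le\|u'\|_\infty(\beta^+-\beta^-),$$
the difference $\beta^+-\beta^-$ is significant. Now
$$(\beta^+-\beta^-)\,u'=u'(X-\beta^-)+u'(\beta^+-X),$$
so, along a subsequence, one of the two summands has significant $\operatorname{Err}_x$.

That summand has at most $\gamma_2d$ more negative entries than $u'$. By the definition of $J_0$, it is negligible on at least $\gamma_1d$ types of $J$. Set those entries to zero, and keep the old list of statistics. The result, at node $x$, satisfies conditions 1–3.

The support never grows, so Case 2 occurs at most $1/\gamma_1$ times. The number of negative entries therefore never exceeds $\gamma_2d/\gamma_1=\gamma d/4$, and another step is always possible. On the other hand, no type is marked more than $k_1$ times, so Case 1 occurs at most $k_1/\gamma_2$ times. The total number of steps is thus bounded, a contradiction.

Hence $\eta=M^{-C}$ is sufficient for some $C$ that depends only on $\gamma$, and Theorem 4.2 follows from Lemma A.2. ∎
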